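\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}

\title{Peeking at a vector martingale: convex tests of a\\ log-concave null lose at most a factor $e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Applying a fixed-sample test to every value of a martingale statistic inflates its type I error. We show that if the terminal null law is log-concave on $\R^d$ and the acceptance region is convex, the inflation is at most a factor $e$, in every dimension and for every filtration, and that this constant is sharp. The proof shows that every such test is a level set of a log-concave $p$-value. For a log-concave null and any closed rejection region, we determine the worst-case error to within a factor $e$. For Gaussian nulls our two bounds agree asymptotically at small levels, and every convex test of size $5\%$ has a worst case between $12.5\%$ and $13.6\%$.
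\end{abstract}

\section{The problem of peeking in many dimensions}

Suppose an analyst plans to compute a statistic $\xi\in\R^d$ once all her data are in, and to reject the null hypothesis if $\xi$ falls outside an acceptance region $K$. Its coordinates might be the endpoints of a trial or the cells of a table. Before the data are complete she has the running estimate $M_t=\E[\xi\mid\cF_t]$, a martingale under the null. If she applies the final test to each $M_t$ and reports any rejection she sees, her type I error can exceed its nominal value. We ask by how much.

\citet{B20} studies such peeking for a scalar statistic, using the theory of martingale maxima. If $\xi$ has law $\mu$, the maximum of $M$ is stochastically dominated by the Hardy--Littlewood transform of $\mu$ \citep{BD63}, and some martingale attains this bound \citep{DG78,AY79}. This answer needs only the fixed-sample null law. The order in which data arrive, and the side information available along the way, are irrelevant.

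But many tests combine several statistics, as the chi-squared, maximum and Kolmogorov--Smirnov tests do. Applying the scalar theory to the combined statistic can give a vacuous bound, even for a Gaussian $\xi$ (Appendix~\ref{app:fail}). What these tests share is a convex acceptance region, and we show that this is enough. If $\xi$ has a log-concave law and $K$ is convex, then for every filtration
\begin{equation}\label{eq:main}
\Pr(M_t\notin K\text{ for some }t)\;\le\;e\,\Pr(\xi\notin K).
\end{equation}
The set $K$ is the same on both sides, and need not be symmetric or bounded. Nothing is assumed about the increments of $M$. The constant $e$ is already necessary for a half-line, so dimension adds nothing to the worst case.

Section~\ref{sec:setup} fixes definitions, and Section~\ref{sec:warm} recalls the scalar argument. Section~\ref{sec:main} derives \eqref{eq:main} from a geometric result (Theorem~\ref{thm:structure}), which also covers heavier-tailed nulls such as the multivariate $t$. It then gives lower bounds, and treats tests that are not convex (Theorem~\ref{thm:universal}). Section~\ref{sec:disc} relates the results to earlier work. The longer proofs are in Appendix~\ref{app:proofs}.

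\section{Setup: the worst-case error of peeking}\label{sec:setup}

Let $\mu$ be a probability law on $\R^d$ with a finite mean. All sets are Borel. Time runs over any countable totally ordered set, so reverse martingales are included.

\begin{definition}\label{def:W}
A martingale has \emph{null law} $\mu$ if it has the form $M_t=\E[\xi\mid\cF_t]$ with $\xi\sim\mu$. The \emph{worst-case error} of a rejection region $A\subset\R^d$ is
\[
W_\mu(A):=\sup\Pr(M_t\in A\text{ for some }t),
\]
where the supremum is over all such martingales, on all filtered probability spaces.
\end{definition}

Our assumption on the null is the following one, due to \citet{Bor75}.

\begin{definition}\label{def:sconcave}
For $s\in(-1,1]$, the law $\mu$ is \emph{$s$-concave} if
\[
\mu(D)\ge\big((1-\lambda)\mu(D_0)^s+\lambda\mu(D_1)^s\big)^{1/s}
\]
whenever $0<\lambda<1$, $\mu(D_0)\mu(D_1)>0$ and $D\supset(1-\lambda)D_0+\lambda D_1$. For $s=0$ the right side is $\mu(D_0)^{1-\lambda}\mu(D_1)^\lambda$, and $\mu$ is called \emph{log-concave}. We write
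\[
\Theta_s(y):=(1-sy)_+^{1/s},\qquad c_s:=(1+s)^{1/s},\qquad \Theta_0(y):=e^{-y},\qquad c_0:=e,
\]
with $\Theta_s(y)=\infty$ when $s<0$ and $y\le 1/s$.
\end{definition}

Gaussian laws are log-concave. The uniform law on a convex body in $\R^d$ is $\frac1d$-concave, and the multivariate $t$ law with $k>1$ degrees of freedom is $(-\frac1k)$-concave.

A martingale with null law $\mu$ stays in the affine hull of the support of $\mu$. Ignoring the trivial case of a point mass, we may therefore assume that this hull is $\R^d$. We write $\Omega$ for the interior of the support.

All our upper bounds come from one standard device.

\begin{lemma}\label{lem:doob}
If $g:\R^d\to[0,\infty)$ is convex and $g\ge1$ on $A$, then $W_\mu(A)\le\int g\,d\mu$.
\end{lemma}

Indeed, $g(M_t)\le\E[g(\xi)\mid\cF_t]$ by Jensen's inequality. Doob's maximal inequality then gives the bound for every finite set of times, and hence for all times.

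\section{Warm-up: where does the factor $e$ come from?}\label{sec:warm}

The scalar case is known. It combines Lemma~\ref{lem:doob} with a tail comparison due to Kemperman (see \citealp[Chapter~25]{SW86}, and \citealp{P98}).

\begin{proposition}\label{prop:scalar}
Let $\mu$ be log-concave on $\R$, let $c\in\Omega$, and put $\alpha=\mu[c,\infty)$. Then $W_\mu([c,\infty))\le e\alpha$.
\end{proposition}

\begin{proof}
The logarithm of the tail of $\mu$ is concave, so it lies below its tangent at $c$. Let $\lambda$ be the hazard rate of $\mu$ at $c$, and put $f(x)=\lambda(x-c)$. The tangent bound reads
\begin{equation}\label{eq:tangent}
\mu\{f>y\}\le\alpha e^{-y}\qquad\text{for all }y\in\R.
\end{equation}
Lemma~\ref{lem:doob} with $g=(1+f)_+$ gives the bound $\int_{-1}^\infty\alpha e^{-y}\,dy=e\alpha$.
\end{proof}

For the standard exponential law and $c\ge1$, a single look attains the bound. Reveal only whether $\xi>c-1$. This event has probability $e\alpha$, and on it the conditional mean is $c$.

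The argument uses \eqref{eq:tangent} on both sides of zero. For $y>0$ it limits how far the rejected mass lies from the boundary. For $y<0$ it limits how much accepted mass lies near the boundary. One rate must serve both purposes.

This is the difficulty in higher dimensions. The mass can fall off at very different rates across different parts of the boundary of $K$, so a norm of a log-concave vector need not have a log-concave tail. A union bound over the facets of $K$ allows different rates, but it counts the same rejected mass many times.

\section{Extrema of vector martingales}\label{sec:main}

\subsection{Convex tests come from log-concave $p$-values}

The tangent bound \eqref{eq:tangent} turns out to hold, with no loss, for every convex set in every dimension.

\begin{theorem}[Tangent bound for convex sets]\label{thm:structure}
Let $\mu$ be $s$-concave, and let $K$ be convex with $\alpha:=\mu(K^c)\in(0,1)$. There is a convex function $f:\R^d\to\R\cup\{\infty\}$ such that $f\ge0$ outside $K$ and
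\begin{equation}\label{eq:structure}
\mu\{f>y\}\le\alpha\,\Theta_s(y)\qquad\text{for all }y\in\R.
\end{equation}
If $K$ is a compact polytope contained in $\Omega$, then $f$ can be taken to be a maximum of finitely many affine functions.
\end{theorem}

For $s=0$, put $p=\min(1,\alpha e^{-f})$. This function is log-concave. It is a valid $p$-value, since \eqref{eq:structure} gives $\mu\{p\le u\}\le u$ for all $u\in[0,1]$. The set $\{p\le\alpha\}$ contains $K^c$, so the two agree up to a null set. Thus \emph{every convex test of a log-concave null is a level set of a log-concave $p$-value}.

The construction is easiest to see for a polytope $K=\{\ell_1\le0,\dots,\ell_n\le0\}$. We give each facet its own slope, setting $f=\max_i e^{v_i}\ell_i$. This divides space into convex cells, according to which term is largest. On each cell $f$ is affine and $\mu$ is still $s$-concave, so the scalar argument applies there. The bounds for the cells add up to \eqref{eq:structure} provided that $f$ has hazard rate $1$ at level zero in every cell.

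These $n$ conditions are coupled, because changing one slope moves the cells. However, the zero level of $f$ is always the boundary of $K$. This lets us write the conditions as the critical point equations of one coercive function of $v$.

\subsection{Bounding the error under the null}

\begin{theorem}[The price of peeking]\label{thm:main}
Let $\mu$ be $s$-concave on $\R^d$, and let $K$ be convex. Every martingale with null law $\mu$ satisfies
\[
\Pr(M_t\notin K\text{ for some }t)\le c_s\,\mu(K^c).
\]
For each $s\in(-1,1]$ and each $\alpha\in(0,1/c_s]$, equality holds in an example with $\mu(K^c)=\alpha$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:doob}, it suffices to show that
\begin{equation}\label{eq:certificate}
\inf\Big\{\int g\,d\mu:\ g\ge0\text{ convex and Lipschitz},\ g\ge1\text{ outside }K\Big\}\le c_s\,\mu(K^c).
\end{equation}
If $\mu(K)=0$, take $g=1$. Otherwise there are compact polytopes $K_n\subset K\cap\Omega$ with $\mu(K_n^c)\in(0,1)$ and $\mu(K_n^c)\to\mu(K^c)$ (Appendix~\ref{app:prelim}). Let $f_n$ be the function that Theorem~\ref{thm:structure} gives for $K_n$. Then $g_n=(1+f_n)_+$ is admissible in \eqref{eq:certificate}, and
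\[
\int g_n\,d\mu=\int_{-1}^\infty\mu\{f_n>y\}\,dy\le\mu(K_n^c)\int_{-1}^\infty\Theta_s(y)\,dy=c_s\,\mu(K_n^c).
\]

For equality, take $d=1$ and $\Pr(\xi>y)=\Theta_s(y)$ for $y\ge0$. This law is $s$-concave by Borell's criterion (Appendix~\ref{app:prelim}). Choose $b\ge0$ with $\Theta_s(b)=c_s\alpha$, and reveal only whether $\xi>b$. On that event the conditional mean is $c=(1+b)/(1+s)$, and $\Theta_s(c)=\Theta_s(b)/c_s=\alpha$. Take $K=(-\infty,c)$.
\end{proof}

\subsection{Consequences and examples}

Write $\nu\cx\mu$ if $\int g\,d\nu\le\int g\,d\mu$ for all convex $g:\R^d\to\R$.

\begin{corollary}\label{cor:uses}
Let $\mu$ be log-concave, let $M$ have null law $\mu$, and let $K$ be convex.
\begin{enumerate}[(a)]
\item \emph{Always valid $p$-values.} Let $T$ be a statistic with convex sublevel sets, and let $P(x)=\mu\{T\ge T(x)\}$ be its fixed-sample $p$-value. Then $\Pr(e\inf_tP(M_t)\le u)\le u$ for all $u\ge0$.
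\item \emph{Joint running maxima.} Let $\xi_1,\xi_2,\dots$ be real variables with log-concave finite-dimensional laws, and put $S^i=\sup_t\E[\xi_i\mid\cF_t]$. For any thresholds $z_i$,
\[
\Pr(S^i>z_i\text{ for some }i)\le e\,\Pr(\xi_i>z_i\text{ for some }i).
\]
\item \emph{Dominated nulls.} If $\nu\cx\mu$, then $\nu(K^c)\le W_\nu(K^c)\le e\,\mu(K^c)$.
\item \emph{Asymptotic nulls.} If $\mu_n\to\mu$ weakly and $|x|$ is uniformly integrable under the laws $\mu_n$, then $\limsup_nW_{\mu_n}(K^c)\le e\,\mu(K^c)$.
\item \emph{Several samples.} Let $\cG^1,\dots,\cG^m$ be independent $\sigma$-fields with filtrations $\cF^j_t\subset\cG^j$, and let $\xi\sim\mu$ be measurable with respect to $\cG^1\vee\dots\vee\cG^m$. Then
\[
\Pr\big(\E[\xi\mid\cF^1_{t_1}\vee\dots\vee\cF^m_{t_m}]\notin K\text{ for some }t_1,\dots,t_m\big)\le e^m\mu(K^c).
\]
\end{enumerate}
\end{corollary}

In part (b), the peeker may choose a different time for each hypothesis, with hindsight. Critical values that exploit the correlation among the $\xi_i$ still control the familywise error to within a factor $e$, however many hypotheses there are.

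Part (d) needs a central limit theorem and uniform integrability for the terminal statistic only. No limit theorem for the path is required, and the conclusion is uniform over filtrations. Part (c) applies, for example, to an average of arbitrarily dependent copies of $\xi$.

Theorem~\ref{thm:main} also covers some exact finite-sample nulls. For a multivariate $t$ statistic with $k>1$ degrees of freedom, the factor is $(1-1/k)^{-k}$. The order statistics of $n$ independent uniform variables are uniform on a simplex, and the Kolmogorov--Smirnov and Berk--Jones tests accept when they lie in a box. Applying either test to the conditional expectations of the order statistics costs a factor of at most $(1+1/n)^n$.

\subsection{Universality}

We now ask whether a given test really can lose this much, and what happens without convexity. The starting point is that Lemma~\ref{lem:doob} is exact. This is a known type of duality (see Section~\ref{sec:tools}), and we include a proof for completeness.

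\begin{proposition}\label{prop:dual}
For any $\mu$ with a finite mean and any closed $A\subset\R^d$,
\[
W_\mu(A)=\inf\Big\{\int g\,d\mu:\ g:\R^d\to[0,\infty)\text{ convex},\ g\ge1\text{ on }A\Big\}.
\]
The worst case is attained with a single look.
\end{proposition}

Define the \emph{convexified size} of a rejection region $A$ by
\[
\alpha^*_\mu(A):=\inf\{\mu(K^c):\ K\text{ convex},\ K\cap A=\emptyset\}.
\]
This is the least size of a convex test that rejects whenever $A$ does. It equals $\mu(A)$ when $A^c$ is convex.

Let $G$ be a standard normal variable, with distribution function $\Phi$ and tail $\bar\Phi$. For $0<\alpha<\frac12$, put
\[
h(\alpha):=\bar\Phi(b),\qquad\text{where }b\text{ solves }\E[G\mid G>b]=\bar\Phi^{-1}(\alpha).
\]
Set $h(0)=0$, and $h(\alpha)=1$ for $\alpha\ge\frac12$. This is the scalar Hardy--Littlewood bound for the one-sided $z$-test of size $\alpha$.

\begin{theorem}[The worst case for any test]\label{thm:universal}
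Let $A\subset\R^d$ be closed, and write $\alpha^*=\alpha^*_\mu(A)$.
\begin{enumerate}[(a)]
\item If $\mu$ is $s$-concave, then $\alpha^*\le W_\mu(A)\le c_s\,\alpha^*$.
\item If $\mu$ is Gaussian, then $h(\alpha^*)\le W_\mu(A)\le e\,\alpha^*$. The lower bound is attained when $A$ is a half-space, and $h(\alpha)/\alpha\to e$ as $\alpha\to0$.
\end{enumerate}
\end{theorem}

By part (a), a test of a log-concave null withstands peeking up to a constant factor exactly when it can be enlarged to a convex test of comparable size.

By part (b), every convex Gaussian test of size $\alpha$ has worst-case error $(e-o(1))\alpha$ as $\alpha\to0$, uniformly over the dimension, the covariance and the shape of the region. The two bounds are already close at conventional levels:
\[
\begin{array}{c|ccc}
\alpha & 0.05 & 0.025 & 0.01\\ \hline
h(\alpha) & 0.1255 & 0.0636 & 0.0258\\
e\alpha & 0.1359 & 0.0680 & 0.0272
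\end{array}
\]

\section{Discussion}\label{sec:disc}

\subsection{Sequential testing}

The usual protection against peeking is to report the reciprocal maximum of a test martingale \citep{SSVV11}. A fixed-sample test can also be made sequential by monitoring its conditional probability of rejection \citep{KvM25}. Both approaches change the statistic being monitored, and the second needs the conditional law of $\xi$. Corollary~\ref{cor:uses}(a) keeps the analyst's own statistic and needs only the conditional mean. It does require a martingale: a partial sum divided by $\sqrt t$ is not one, and is not covered.

For several test martingales in a common filtration, \citet{TGH25} show that the e-BH procedure can fail when applied to running maxima. The correction needed by Simes' test for $n$ such processes is asymptotic to $\log\log n$ \citep{CF26}. Those results place no condition on the dependence among the processes. Corollary~\ref{cor:uses}(b) concerns a known log-concave joint null, and shows that knowledge of this dependence survives peeking.

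\subsection{Technical tools}\label{sec:tools}

We take from \citet{B20} the formulation of peeking through a prescribed null law, and the suggestion that the variational form of the superquantile could lead further. For a half-line, Proposition~\ref{prop:dual} is that variational form. The scalar theory has been extended to several marginals \citep{HOST16}, to the maximum and minimum jointly \citep{CO15}, and to exact identities for the slack in maximal inequalities \citep{B26}. Dualities like Proposition~\ref{prop:dual} go back to \citet{S65}. Multivariate versions appear in risk analysis \citep{GZMU24} and, together with convex partitions, in Bayesian persuasion \citep{DK24}.

Some special cases of \eqref{eq:main} are classical. Half-spaces reduce to Proposition~\ref{prop:scalar}. For independent symmetric increments, L\'evy's reflection argument gives the constant $2$. If every conditional law of $\xi$ is log-concave, one can stop at the first exit and apply the centroid inequality of \citet{G60}, in the log-concave form of \citet{LV07}. A general filtration preserves neither symmetry nor log-concavity. Dilation inequalities such as that of \citet{NSV03} control the mass outside enlargements of $K$, and so address the side $y>0$ of \eqref{eq:tangent}. To our knowledge, Theorems~\ref{thm:structure} and~\ref{thm:main} for general convex sets are new, as is the two-sided description in Theorem~\ref{thm:universal}.

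Adjusting the masses of convex cells by minimizing a function of their weights is a method from semi-discrete optimal transport \citep{AHA98}. A logarithmic cost like ours appears in the solution of Aleksandrov's problem by \citet{O07}. The Gaussian lower bound uses a standard consequence of the inequality of \citet{E83}. The iteration in Corollary~\ref{cor:uses}(e) is that of \citet{C70}.

\subsection{Future work}

In one dimension, a single martingale is worst for all thresholds at once. Our extremal martingale depends on the rejection region. We do not know whether one martingale is asymptotically worst for all the nested regions of a convex Gaussian test. We also have not found the largest worst-case error among convex Gaussian tests of a fixed size. Finally, discrete nulls such as permutation laws are covered only through parts (c) and (d) of Corollary~\ref{cor:uses}, and a direct analogue of Theorem~\ref{thm:structure} for them would be useful.

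\appendix

\section{Proofs of results}\label{app:proofs}

\subsection{Preliminaries}\label{app:prelim}

We use the following published results.

\begin{itemize}
\item \emph{Borell's criterion} \citep{Bor75}. A law on $\R^d$ that is not supported by a hyperplane is $s$-concave if and only if $s\le1/d$ and it has a density $\rho$ that is $\gamma$-concave on a convex support, where $\gamma=s/(1-ds)$. This means that $\rho^\gamma/\gamma$ is concave, read as $\log\rho$ concave if $\gamma=0$, and as $\rho$ constant if $\gamma=\infty$. In particular, $\Omega$ is convex, $\mu(\Omega)=1$, and $\rho$ is positive and continuous on $\Omega$.

\item \emph{Ehrhard's inequality} \citep{E83}. If $\mu$ is Gaussian, $D_0$ and $D_1$ are convex sets of positive measure, and $0<\lambda<1$, then
\[
\Phi^{-1}\big(\mu((1-\lambda)D_0+\lambda D_1)\big)\ge(1-\lambda)\Phi^{-1}(\mu(D_0))+\lambda\Phi^{-1}(\mu(D_1)).
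\]

\item \emph{Strassen's theorem} \citep{S65}. If $\nu\cx\mu$ and $\mu$ has a finite mean, there are $X\sim\nu$ and $\xi\sim\mu$ on one space with $\E[\xi\mid X]=X$.

\item \emph{Compactness of convex functions} \citep[Theorem~10.9]{R70}. A pointwise bounded sequence of finite convex functions on an open convex set has a subsequence that converges pointwise to a finite convex function.
\end{itemize}

We also approximate convex sets from inside. Let $\mu$ be $s$-concave, and let $K$ be convex with $\mu(K)>0$. The boundary of a convex set is Lebesgue null, so the interior $U$ of $K\cap\Omega$ has $\mu(U)=\mu(K)$. Let $K_n$ be the convex hull of the first $n$ points of a dense sequence in $U$. These compact polytopes increase to $U$, so $\mu(K_n)\to\mu(K)$. Since $\Omega\setminus K_n$ is open and nonempty, $\mu(K_n^c)\in(0,1)$ for all large $n$.

\subsection{Deferred proofs}

\begin{proof}[Proof of Theorem~\ref{thm:structure} for polytopes]
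Let $K\subset\Omega$ be a compact polytope. It has nonempty interior, because $\alpha<1$. Write $K=\{\ell_1\le0,\dots,\ell_n\le0\}$, with one affine function $\ell_i$ for each facet $F_i$, normalized so that $|\nabla\ell_i|=1$. On the relative interior of $F_i$ we have $\ell_i=0$ and $\ell_j<0$ for all $j\ne i$. Put
\[
\sigma_i:=\int_{F_i}\rho\,d\mathcal H^{d-1}\in(0,\infty),
\]
where $\mathcal H^{d-1}$ is surface measure (counting measure if $d=1$). For $v\in\R^n$, define
\[
f_v:=\max_ie^{v_i}\ell_i,\qquad C_i(v):=\{x:\ e^{v_i}\ell_i(x)\ge e^{v_j}\ell_j(x)\text{ for all }j\}.
\]
Then $K=\{f_v\le0\}$ for every $v$. The cells $C_i(v)$ are convex and cover $\R^d$. They overlap only in null sets, since $e^{v_i}\ell_i-e^{v_j}\ell_j$ is a nonzero affine function for $i\ne j$.

\emph{Step 1: choosing the slopes.} Consider
\[
J(v):=\int_{K^c}\log\frac{f_v}{f_0}\,d\mu+\sum_{i=1}^n\sigma_ie^{-v_i}.
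\]
For $x\notin K$, the integrand lies between $v_{\min}=\min_iv_i$ and $v_{\max}=\max_iv_i$, and is $1$-Lipschitz in $v$ for the maximum norm. So $J$ is finite and continuous.

The open set $O_i=\{\ell_i>0,\ \ell_j<0\text{ for all }j\ne i\}$ meets $\Omega$, so $\beta:=\min_i\mu(O_i)$ is positive. On $O_i$ the integrand equals $v_i$. Therefore
\[
J(v)\ge\beta\,(v_{\max}-v_{\min})+\alpha\,v_{\min}+\big(\min_i\sigma_i\big)e^{-v_{\min}}.
\]
The right side tends to infinity as $|v|\to\infty$, so $J$ has a minimizer. Fix one, call it $v$, and write $f=f_v$ and $C_i=C_i(v)$.

Almost every $x\notin K$ lies in exactly one cell $C_i$. For such an $x$, we have $\log f_w(x)=w_i+\log\ell_i(x)$ for all $w$ near $v$. By dominated convergence, the partial derivatives of $J$ exist at $v$ and equal $\mu(C_i\setminus K)-\sigma_ie^{-v_i}$. They vanish at the minimizer, so
\begin{equation}\label{eq:balance}
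\mu(C_i\setminus K)=\sigma_ie^{-v_i}\qquad\text{for every }i.
\end{equation}

\emph{Step 2: the hazard rate in each cell.} Put
\[
T_i(y):=\mu\big(C_i\cap\{f>y\}\big)=\int_{e^{-v_i}y}^\infty m_i(r)\,dr,\qquad m_i(r):=\int_{C_i\cap\{\ell_i=r\}}\rho\,d\mathcal H^{d-1}.
\]
We claim that $m_i(r)\to\sigma_i$ as $r\to0$. Parametrize the hyperplane $\{\ell_i=r\}$ by $x+r\nabla\ell_i$ with $\ell_i(x)=0$. If $x$ is in the relative interior of $F_i$, this point lies in $C_i$ for all small $|r|$. If $x\notin F_i$, then $\ell_j(x)>0$ for some $j$, and the point lies outside $C_i$ for all small $|r|$. The remaining $x$ form an $\mathcal H^{d-1}$-null set.

The sets $\{f\le\delta\}$ are compact and decrease to $K$ as $\delta\downarrow0$. So one of them, with $\delta>0$, lies in $\Omega$, and it contains the slices $C_i\cap\{\ell_i=r\}$ for all small $|r|$. The density is bounded and continuous there, and dominated convergence proves the claim.

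Hence $T_i$ is differentiable at zero, and by \eqref{eq:balance},
\begin{equation}\label{eq:hazard}
T_i'(0)=-e^{-v_i}\sigma_i=-T_i(0)<0.
\end{equation}

\emph{Step 3: the tangent bound.} The sets $D(y)=C_i\cap\{e^{v_i}\ell_i>y\}$ satisfy
\[
(1-\lambda)D(y_0)+\lambda D(y_1)\subset D\big((1-\lambda)y_0+\lambda y_1\big),
\]
because $C_i$ is convex and $\ell_i$ is affine. By Definition~\ref{def:sconcave}, the function $T_i^s/s$ (or $\log T_i$ if $s=0$) is concave on the interval where $T_i>0$. It lies below its tangent at zero. By \eqref{eq:hazard}, this says that
\[
T_i(y)\le T_i(0)\,\Theta_s(y)\qquad\text{for all }y\in\R.
\]
Summing over $i$ and using $\sum_iT_i(0)=\alpha$ gives \eqref{eq:structure}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure} in general]
Take polytopes $K_n\subset K\cap\Omega$ as in Appendix~\ref{app:prelim}, so that $\alpha_n:=\mu(K_n^c)\to\alpha$. Let $f_n$ be the function just constructed for $K_n$. Define $y_n$ by $\alpha_n\Theta_s(y_n)=1$. The sequence $y_n$ converges, since $\alpha>0$. Replace $f_n$ by $\max(f_n,y_n)$. This preserves convexity, nonnegativity outside $K$, and the bound $\mu\{f_n>y\}\le\alpha_n\Theta_s(y)$, which is trivial for $y<y_n$. The functions are now uniformly bounded below.

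Fix $x\in\Omega$. Choose balls $B_0,\dots,B_d\subset\Omega$ around the vertices of a small simplex centered at $x$, so small that $x$ is in the convex hull of any choice of one point from each ball. Choose $y$ with $\Theta_s(y)<\min_j\mu(B_j)$. For every $n$, each ball then contains a point where $f_n\le y$. By convexity, $f_n(x)\le y$.

So the sequence is pointwise bounded on $\Omega$, and a subsequence converges there to a convex function $f$. Set $f=\infty$ outside $\Omega$. Then $f$ is convex and $f\ge0$ outside $K$. By Fatou's lemma along the subsequence,
\[
\mu\{f>y\}\le\liminf_n\mu\{f_n>y\}\le\alpha\,\Theta_s(y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uses}]
(a) The function $P$ is a nonincreasing function of $T$. So $\{P>u\}$ is convex, and its complement has measure at most $u$. Theorem~\ref{thm:main} gives $\Pr(P(M_t)\le u\text{ for some }t)\le eu$. Applying this at levels $u'\downarrow u$ gives $\Pr(\inf_tP(M_t)\le u)\le eu$.

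(b) Apply Theorem~\ref{thm:main} to $(\xi_1,\dots,\xi_n)$ and $K=\{x:x_i\le z_i\text{ for all }i\le n\}$, and let $n\to\infty$.

(c) Taking $M_t=\xi\sim\nu$ gives the first inequality. For any $g$ admissible in \eqref{eq:certificate}, Lemma~\ref{lem:doob} gives $W_\nu(K^c)\le\int g\,d\nu\le\int g\,d\mu$. Take the infimum over $g$.

(d) Any such $g$ is Lipschitz, so $W_{\mu_n}(K^c)\le\int g\,d\mu_n\to\int g\,d\mu$. Again take the infimum over $g$.

(e) The claim is trivial if $\mu(K)=0$. Otherwise, by inner approximation, we may assume that $K$ is a compact polytope in $\Omega$. Let $\alpha=\mu(K^c)$, and let $f$ be the piecewise affine function from Theorem~\ref{thm:structure}. Write $\E^j_t$ for conditional expectation given $\cF^j_t\vee\bigvee_{i\ne j}\cG^i$. By independence, conditioning on $\cF^1_{t_1}\vee\dots\vee\cF^m_{t_m}$ is the composition $\E^m_{t_m}\cdots\E^1_{t_1}$.

Put $Z_0=f(\xi)$ and $Z_j=\sup_t\E^j_tZ_{j-1}$. By Jensen's inequality, the event in question implies $Z_m\ge0$. Suppose that $Z_{j-1}$ is integrable and $\Pr(Z_{j-1}>y)\le\alpha e^{j-1-y}$ for all $y$, as holds for $j=1$. Doob's inequality then gives
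\[
\Pr(Z_j>y)\le\E(1+Z_{j-1}-y)_+\le\alpha e^{j-y}.
\]
The variable $Z_j$ is also bounded below by an integrable variable, so it is integrable and the induction continues. Take $j=m$ and let $y\uparrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
We may assume that $A$ is nonempty. Call the infimum $I$. Lemma~\ref{lem:doob} gives $W_\mu(A)\le I$. By Strassen's theorem, it remains to find $\nu\cx\mu$ with $\nu(A)\ge I$.

On the vector lattice of Lipschitz functions $u:\R^d\to\R$, define
\[
q(u):=\inf\Big\{\int g\,d\mu:\ g:\R^d\to\R\text{ convex},\ g\ge u\Big\}.
\]
This functional is sublinear. It is finite, because $u(x)\le C(1+|x|)$ for some $C$, and because Jensen's inequality bounds $q(u)$ below by the value of $u$ at the mean of $\mu$.

Let $a_n(x)=(1-n\operatorname{dist}(x,A))_+$, so that $q(a_n)\ge I$. By the Hahn--Banach theorem, there is a linear functional $L\le q$ with $L(a_n)=q(a_n)$. Since $q(u)\le0$ for $u\le0$, and $q(\pm1)=\pm1$, this functional is positive and $L(1)=1$.

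Suppose that Lipschitz functions $u_k$ decrease pointwise to zero, with $u_1(x)\le C(1+|x|)$. Fix $\varepsilon>0$ and $R\ge1$. Dini's theorem on the ball of radius $2R$ shows that $u_k(x)\le\varepsilon+4C(|x|-R)_+$ everywhere, for large $k$. Therefore
\[
\limsup_kL(u_k)\le\varepsilon+4C\int(|x|-R)_+\,d\mu,
\]
and so $L(u_k)\to0$. By the Daniell--Stone theorem, $L$ is integration against a probability law $\nu_n$. It satisfies $\int a_n\,d\nu_n\ge I$, and $\int g\,d\nu_n\le\int g\,d\mu$ for every convex Lipschitz $g$.

Taking $g=(|x|-R)_+$ shows that the laws $\nu_n$ are tight and that $|x|$ is uniformly integrable under them. Any weak limit point $\nu$ therefore satisfies the same inequalities for convex Lipschitz $g$. Every finite convex function is an increasing limit of such functions, so $\nu\cx\mu$. Finally, $a_m\ge a_n$ for $n\ge m$, so $\int a_m\,d\nu\ge I$ for every $m$. As $A$ is closed, $a_m$ decreases to its indicator, and $\nu(A)\ge I$.
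\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
If $K$ is convex and disjoint from $A$, then $W_\mu(A)\le W_\mu(K^c)\le c_s\mu(K^c)$ by Theorem~\ref{thm:main}. Taking the infimum over $K$ proves both upper bounds.

For the lower bounds, let $g$ be admissible in Proposition~\ref{prop:dual}. The set $\{g<1\}$ is convex and disjoint from $A$, so
\begin{equation}\label{eq:level}
\int g\,d\mu\ge\mu\{g\ge1\}\ge\alpha^*.
\end{equation}
This proves (a), and also the lower bound in (b) when $\alpha^*\in\{0,1\}$.

Now let $\mu$ be Gaussian and $0<\alpha^*<1$, and put $z=\bar\Phi^{-1}(\alpha^*)$. Define
\[
\psi(r):=\min\{y:\ \mu\{g\le y\}\ge\Phi(r)\},\qquad r\in\R.
\]
Then $\psi$ is finite, nonnegative and nondecreasing, and $\psi(G)$ has the law of $g(\xi)$. Because $g$ is convex,
\[
\{g\le(1-\lambda)\psi(r_0)+\lambda\psi(r_1)\}\supset(1-\lambda)\{g\le\psi(r_0)\}+\lambda\{g\le\psi(r_1)\}.
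\]
By Ehrhard's inequality, the set on the left has measure at least $\Phi((1-\lambda)r_0+\lambda r_1)$. Thus $\psi$ is convex, and hence continuous. By \eqref{eq:level}, $\psi(r)\ge1$ for $r>z$, so $\psi(z)\ge1$.

If $z\le0$, Jensen's inequality gives $\E\psi(G)\ge\psi(0)\ge1$. If $z>0$, choose $b$ with $\E[G\mid G>b]=z$. Jensen's inequality on the event $\{G>b\}$ gives
\[
\int g\,d\mu=\E\psi(G)\ge\bar\Phi(b)\,\psi(z)\ge h(\alpha^*).
\]
In both cases, Proposition~\ref{prop:dual} yields $W_\mu(A)\ge h(\alpha^*)$.

For a half-space, an affine change of variables reduces to the standard Gaussian law and $A=\{x_1\ge z\}$. If $z\le0$, both sides equal one. If $z>0$, the admissible function $g(x)=(x_1-b)_+/(z-b)$ has integral $\bar\Phi(b)$, so equality holds again.

Finally, let $H=\Phi'/\bar\Phi$ be the Gaussian hazard rate, so that $z=H(b)$ when $\alpha=\bar\Phi(z)$. We have $H(r)=r+(1+o(1))/r$ as $r\to\infty$. As $\alpha\to0$, it follows that $b\to\infty$ and $z-b\sim1/b$, and so
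\[
\log\frac{h(\alpha)}{\alpha}=\int_b^zH(r)\,dr\longrightarrow1.\qedhere
\]
\end{proof}

\subsection{Notes on the definitions}

For a convex test, it does not matter whether the boundary is accepted or rejected. Theorem~\ref{thm:main} holds for every convex $K$. For the lower bounds of Theorem~\ref{thm:universal} with $K$ nonempty, use the closed sets $A_n=\{x:\operatorname{dist}(x,K)\ge1/n\}\subset K^c$. Their complements are convex, their measures tend to $\mu(K^c)$, and $h$ is continuous.

\section{Prototypical examples: Gaussian and bounded statistics}

\subsection{A test for which the scalar bound is vacuous}\label{app:fail}

Let $\xi=(\xi_0,\xi')$ be standard Gaussian in $\R\times\R^d$. Combine a $z$-test and a chi-squared test by rejecting when the norm
\[
T(x)=\max\big(|x_0|/z,\ |x'|/R_d\big)
\]
is at least one. Choose $z$ and $R_d$ so that each component test has size $\alpha/2$.

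The scalar Hardy--Littlewood bound for the submartingale $T(M_t)$ is
\[
\inf_{\lambda\ge0}\E\big(1+\lambda(T(\xi)-1)\big)_+.
\]
As $d\to\infty$, the ratio $|\xi'|/R_d$ tends to one in probability, so
\[
\liminf_d\E T(\xi)\ge\E\max(|G|/z,1)>1.
\]
By Jensen's inequality, the scalar bound equals one for all large $d$, however small $\alpha$ is. Theorem~\ref{thm:main} gives $e\alpha$ for every $d$.

\subsection{A test that is not convex}

Let $\mu$ be standard Gaussian in $\R^d$ with $d\ge2$, and reject when all coordinates are at least $z>0$. This region $A$ has size $\bar\Phi(z)^d$.

The half-space $\{\sum_ix_i<dz\}$ is disjoint from $A$. Conversely, a convex set disjoint from $A$ omits the point $(z,\dots,z)$, and so lies in a half-space whose boundary passes through that point. Hence $\alpha^*=\bar\Phi(z\sqrt d)$. For fixed $d$, Theorem~\ref{thm:universal}(b) gives
\[
\frac{W_\mu(A)}{\mu(A)}\sim\frac{e}{\sqrt d}\big(z\sqrt{2\pi}\big)^{d-1}\qquad\text{as }z\to\infty.
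\]
Without convexity, then, no constant factor protects against peeking, even in the plane.

\subsection{Martingales with bounded increments}

Let $M_t=\sum_{i\le t}D_ia_i$ for $t\le n$, where the $a_i\in\R^d$ are fixed and the $D_i\in[-1,1]$ are martingale differences. Replace $D_n,D_{n-1},\dots,D_1$ in turn by independent random signs. Each replacement can only increase the expectation of a convex function of $M_n$. Each sign is the conditional mean of $\sqrt{\pi/2}\,G_i$ given the sign of $G_i$, for independent standard normal variables $G_i$. So the law of $M_n$ is dominated in convex order by a Gaussian law. By Corollary~\ref{cor:uses}(c), every convex $K\subset\R^d$ satisfies
\[
\Pr(M_t\notin K\text{ for some }t\le n)\le e\,\Pr\Big(\sqrt{\pi/2}\,\sum_{i=1}^nG_ia_i\notin K\Big).
\]

\end{document}
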